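\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\vc}{\bm}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbJ}{\mathbb{J}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lam}{\vc{\varLambda}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rme}{{\rm e}}

\title{\bf The stability condition of queues with power-law rates and arbitrary batch sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

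\begin{abstract}
We study queues described by an irreducible Markov chain with a level
(the queue length) and finitely many phases. Above a finite boundary,
the rates have asymptotic expansions in real powers of the level,
downward jumps are bounded, and the jump sizes have level-independent
distributions. The upward tails are arbitrary, provided that jumps with
an infinite moment occur at bounded rates. We prove a necessary and
sufficient condition for stability, including all critical cases. It
consists of sign conditions on finitely many Perron--Frobenius
eigenvalues or their derivatives and, for each type of batch, one of
only three requirements: none, a finite logarithmic moment, or a finite
power moment of an explicit order. From this we deduce a necessary and
sufficient condition for the stationary queue length to have a finite
moment of any given positive order.
\end{abstract}

\section{Introduction}

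Transition rates that depend on the queue length appear in models of
impatience, retrials, speed control and ample service. Such a model is
usually a Markov chain with an unbounded {\it level} and a finite {\it
phase}. If service accelerates with the level, the queue may absorb
batches of infinite mean size. The traffic intensity then says nothing
about stability, and one has to ask how heavy the batches can be.

Cong~\cite{Cong94} answered this for infinite-server queues with batch
Poisson arrivals and exponential service times: the logarithm of the
batch size must have a finite mean. Yajima, Phung-Duc and
Masuyama~\cite{YPM16} proved that the same condition is necessary and
sufficient under a batch Markovian arrival process (BMAP). Later work on
infinite-server queues treats general service times through the time
needed to clear one batch \cite{MT23,Toyo20,Yaji20}. In all these models,
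customers are served independently of each other. For storage processes
with a general release rate and no phase, conditions in a similar spirit
were given by Brockwell, Resnick and Tweedie~\cite{BRT82}.

When the level and the phase interact, the classical tool is the mean
drift condition of Neuts~\cite{Neut89} for level-independent
chains. Klimenok and Dudin~\cite{KD06} and Cordeiro, Kharoufeh and
Oxley~\cite{CKO19} obtained drift conditions for chains whose transition
blocks converge. Following Lamperti~\cite{Lamp63}, Georgiou and
Wade~\cite{GW14} and Lo and Wade~\cite{LW15} classified chains with mean
drift of order $1/n$ at level $n$. They assume an irreducible limiting
phase process and bounded moments of some order greater than two. Xu,
Hansen and Wiuf~\cite{XHW20} studied polynomial rates with a single
phase. Their conditions are necessary and sufficient for bounded jumps,
and sufficient for unbounded jumps of finite mean. These results do not
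identify the exact batch-size condition of a level-dependent queue.

We determine that condition, together with the rest of the stability
condition, for every irreducible chain satisfying
Assumption~\ref{assumpt} below. In brief, there are finitely many phases,
the rates have expansions in real powers of the level, downward jumps
are bounded, and jump sizes have level-independent distributions, those
with an infinite moment being used at bounded rates. The phases may move
on several time scales, the limiting phase process may be reducible, and
the drift may vanish to any order. We prove that, in a stable queue of
this kind, the mean time to empty from level $n$ and a given phase is of
exact order $1$, $\log n$ or $n^p$. The batch-size condition is the
integrability of this function. The theorem of \cite{YPM16} for the
BMAP/M/$\infty$ queue is one instance of the logarithmic case.

The proof has two parts. First, we eliminate the fast phases as in the
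state reduction of Grassmann, Taksar and Heyman~\cite{GTH85}, but over a
ring of formal differential operators. This produces test functions with
phase corrections of all orders, extending the low-order corrections in
\cite{LW15}. Second, we show that stability itself forces the moments
that these test functions need. The difficulty is that large batches may
shorten the time spent near a level, so that a lower bound on this time
depends on the tails which are to be bounded. We resolve this by a
self-improving inequality. The truncated moments in it are analogous to
those in Erickson's test for random walks \cite{Eric73}.

Section~\ref{sec-model} introduces the model and the elimination.
Section~\ref{sec-stability} proves the stability condition.
Section~\ref{sec-moments} extends it to stationary moments and gives
examples, and Section~\ref{sec-conclusions} concludes.

\section{Model Description}\label{sec-model}

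Let $\bbZ_+=\{0,1,\dots\}$, $\bbD=\{1,\dots,d\}$ and
$\bbF=\bbZ_+\times\bbD$. Let $\vc{Q}=(q(n,i;\ell,j))$ be an irreducible
generator on $\bbF$ with finite entries and zero row sums, and let
$\{(L(t),J(t))\}$ be its Markov chain. We call $\vc{Q}$ stable, or
ergodic, if the chain is non-explosive and positive recurrent. A function
on $\bbF$ is written $\vc{f}(n)=(f_i(n))_{i\in\bbD}$. We write $\vc{e}$
for a vector of ones and $x^+=\max(x,0)$.

\begin{assumpt}\label{assumpt}
There are integers $n_0>b\ge1$ and finitely many {\it events} $m$, each
with phases $i_m,j_m\in\bbD$, a rate $r_m(n)>0$ and an integer-valued
random jump $X_m\ge-b$, such that
\begin{equation}\label{defn-Q}
(\vc{Q}\vc{f})_i(n)=\sum_{m:\,i_m=i}r_m(n)\{\EE f_{j_m}(n+X_m)-f_i(n)\},
\qquad n\ge n_0 .
\end{equation}
The rows with $n<n_0$ are arbitrary. Moreover:
\begin{itemize}
\item[(A1)] For each $m$ there are real exponents $s_0>s_1>\cdots$,
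finite in number or tending to $-\infty$, and coefficients $c_k$ with
$c_0>0$, such that $r_m(n)=\sum_{s_k>-M}c_kn^{s_k}+O(n^{-M})$ for every
$M$.
\item[(A2)] If some moment of $X_m$ is infinite, then $r_m$ is bounded.
\end{itemize}
\end{assumpt}

Assumption~\ref{assumpt} is in force throughout. Condition (A1) holds for
positive rational functions and for powers of $n$. Condition (A2) holds
for BMAP input with any batch-size distribution.

We call $m$ {\it heavy} if some moment of $X_m$ is infinite. In that
case, let $q_m\in\bbZ_+$ be the largest integer with
$\EE|X_m|^{q_m}<\infty$. Choose a bounded, non-constant, integer-valued
$X_m^\circ\ge-b$ with the same moments as $X_m$ up to order $q_m$. This is
possible because the mean of an integrable random vector is a convex
combination of finitely many of its values \cite{Rich57}; to make
$X_m^\circ$ non-constant, first set aside a small part of two atoms of
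$X_m$. For the other events, put $X_m^\circ=X_m$. Let $\vc{Q}^\circ$ be the
operator (\ref{defn-Q}) with $X_m^\circ$ in place of $X_m$.

We next expand $\vc{Q}^\circ$ by Taylor's formula. Put
$\theta=n\,\rmd/\rmd n$, and consider the formal series
\[
S=\sum_a n^aP_a(\theta),
\]
where the $P_a$ are real polynomials and only finitely many real
exponents $a$ occur above any given bound. These series form a ring
under the rule $P(\theta)n^a=n^aP(\theta+a)$. They act on formal series in
$n$ by $P(\theta)[n^s]=P(s)n^s$. Let $\deg S$ be the largest exponent that
occurs, with $\deg0=-\infty$, and call $P_{\deg S}$ the {\it leading
polynomial}. We write $S\succ0$ if the leading polynomial is a positive
constant, and $S\succeq0$ if $S\succ0$ or $S=0$. Sums and products preserve
$\succ0$. If $S\succ0$, then $S=cn^a(1-Y)$ with $\deg Y<0$, and the
geometric series gives an inverse $S^{-1}\succ0$.

Identify $r_m$ with its expansion, and define
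$\vc{A}=(A_{ij})_{i,j\in\bbD}$ by
\begin{equation}\label{defn-A}
A_{ij}=\sum_{m:\,i_m=i,\,j_m=j}r_m\sum_{k=0}^\infty
\EE[(X_m^\circ)^k]\,n^{-k}\binom{\theta}{k}
-1_{\{i=j\}}\sum_{m:\,i_m=i}r_m .
\end{equation}
The off-diagonal entries are $\succeq0$, and $\vc{A}$ annihilates the
constant function $\vc{e}$. Start with $\bbK=\bbD$ and $\vc{B}=\vc{A}$. As
long as some $j\in\bbK$ has $-B_{jj}\succ0$, remove one such $j$ from
$\bbK$ and make the replacement
\begin{equation}\label{elimination}
B_{kl}\ \leftarrow\ B_{kl}+B_{kj}(-B_{jj})^{-1}B_{jl},\qquad k,l\in\bbK .
\end{equation}
From now on, $\bbK$ and $\vc{B}$ denote the final outcome, and
$\bbJ=\bbD\setminus\bbK$. Informally, the phases in $\bbJ$ are those that
are left before the level changes by a constant factor. The following
lemma is proved in Appendix~\ref{appendix}.

\begin{lem}\label{lem-elim}
{\rm (a)} The set $\bbK$ is nonempty, and the matrices
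\[
\vc{G}=(-\vc{A}_{\bbJ\bbJ})^{-1},\qquad
\vc{H}=\vc{G}\vc{A}_{\bbJ\bbK},\qquad
\vc{W}=\vc{A}_{\bbK\bbJ}\vc{G}
\]
exist. Their entries and the off-diagonal entries of $\vc{B}$ are
$\succeq0$, and $G_{jj}\succ0$. Moreover,
$\vc{B}=\vc{A}_{\bbK\bbK}+\vc{A}_{\bbK\bbJ}\vc{H}$, and on the constant
function $\vc{e}$ we have $\vc{H}\vc{e}=\vc{e}$ and $\vc{B}\vc{e}=\vc{0}$.

{\rm (b)} Each $B_{kk}$ is nonzero, its leading polynomial is not
constant, and $\deg B_{kl}\le\deg B_{kk}$ for all $l$.
\end{lem}

Put $\kappa_k=\deg B_{kk}$. Let $\varLambda_{kl}(\theta)$ be the
coefficient of $n^{\kappa_k}$ in $B_{kl}$, and let
$\Lam(s)=(\varLambda_{kl}(s))_{k,l\in\bbK}$. The off-diagonal entries of
$\Lam(s)$ are nonnegative constants, and $\Lam(0)$ is a generator on
$\bbK$. By a {\it class} we mean a communicating class of $\Lam(0)$. Let
$\Lam_{\bbU}(s)$ be the principal submatrix indexed by
$\bbU\subseteq\bbK$. For a class $\cC$, let $\chi_{\cC}(s)$ be the
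Perron--Frobenius eigenvalue of $\Lam_{\cC}(s)$, that is, its eigenvalue
of largest real part. If $\cC$ is closed and has stationary vector
$\vc{\varpi}$, then $\chi_{\cC}(0)=0$ and
$\chi_{\cC}'(0)=\vc{\varpi}\Lam_{\cC}'(0)\vc{e}$. Hence the Poisson equation
\begin{equation}\label{Poisson}
\Lam_{\cC}'(0)\vc{e}+\Lam_{\cC}(0)\vc{z}=\chi_{\cC}'(0)\vc{e}
\end{equation}
has a solution $\vc{z}$.

Finally, we attach an exponent to each phase. For $j\in\bbJ$ and
$k,l\in\bbK$, set
\begin{align*}
\sigma_j&=\max_{i\in\bbJ}\deg G_{ji},& a_{jl}&=\deg H_{jl},\\
\sigma_k&=\max\Big\{0,\max_{i\in\bbJ}\deg W_{ki}\Big\}-\kappa_k,&
a_{kl}&=\deg B_{kl}-\kappa_k .
\end{align*}
By Lemma~\ref{lem-elim}, $a_{il}\in[-\infty,0]$ for all $i\in\bbD$ and
$l\in\bbK$. A {\it path} from $i$ is a sequence of distinct phases
$k_0=i,k_1,\dots,k_r$ with $r\ge0$ and $k_1,\dots,k_r\in\bbK$. Define
\begin{equation}\label{defn-p}
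p_i=\max_{\text{paths from }i}
\{a_{k_0k_1}+\dots+a_{k_{r-1}k_r}+\sigma_{k_r}\},\qquad i\in\bbD .
\end{equation}
Since cycles have nonpositive weight,
\begin{equation}\label{ineq-p}
p_i\ge\sigma_i,\qquad p_i\ge a_{il}+p_l,\qquad i\in\bbD,\ l\in\bbK .
\end{equation}
In particular, $p_k$ does not increase along the transitions of
$\Lam(0)$, so it has a common value $p_{\cC}$ on each class $\cC$. We say
that $i$ {\it leads to} $\cC$ if some path from $i$ ends in $\cC$ and has
$a_{k_\nu k_{\nu+1}}=0$ at every step. Let
\begin{equation}\label{defn-w}
w_i(n)=
\begin{cases}
(n+1)^{p_i},& p_i>0,\\
\log(n+\rme),& p_i=0\text{ and $i$ leads to a closed class $\cC$ with }p_{\cC}=0,\\
1,&\text{otherwise}.
\end{cases}
\end{equation}

\section{Stability Condition}\label{sec-stability}

Let $h_i(n)$ be the mean time to reach the state $(0,1)$ from $(n,i)$.
The letters $c$ and $C$ denote positive constants that may change from
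line to line. We can now state the main result.

\begin{thm}\label{thm-main}
Under Assumption~\ref{assumpt}, $\vc{Q}$ is ergodic if and only if the
following two conditions hold.
\begin{itemize}
\item[{\rm (C1)}] Every class $\cC$ satisfies
\[
\begin{array}{ll}
\chi_{\cC}(p_{\cC})<0&\text{if }p_{\cC}>0,\\
\chi_{\cC}'(0)<0&\text{if $p_{\cC}=0$ and $\cC$ is closed},\\
\chi_{\cC}'(0)\le0&\text{if $p_{\cC}<0$ and $\cC$ is closed}.
\end{array}
\]
\item[{\rm (C2)}]
$\sum_{(\ell,j)\ne(n,i)}q(n,i;\ell,j)w_j(\ell)<\infty$ for every
$(n,i)\in\bbF$.
\end{itemize}
In that case, $cw_i(n)\le h_i(n)\le Cw_i(n)$ for all $n\ge1$ and
$i\in\bbD$.
\end{thm}

Apart from the finitely many boundary rows, (C2) says that
$\EE w_{j_m}(|X_m|)<\infty$ for each event $m$. Thus each type of batch
needs a power moment, a logarithmic moment, or nothing. For rational
rates, all the $p_i$ are integers. The theorem holds for every choice of
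the $X_m^\circ$ and of the order of elimination, so its verdict does not
depend on these choices.

\begin{rem}
Condition (A2) cannot be dropped. Consider the following critical
branching process with immigration (cf.\ \cite{FW71}). Let $d=1$, let
single arrivals occur at rate $1$, and let jumps $X$ with
$\EE z^{X+1}=z+\frac23(1-z)^{3/2}$ occur at rate $n$. The chain is
non-explosive, and its balance equations are solved by the probability
generating function $\exp(-3\sqrt{1-z})$. It is therefore ergodic,
although $p_1=1$ and $\chi_{\{1\}}(1)=1$.
\end{rem}

Both directions of the proof use the following test functions. A smooth
function $g$ on $[1,\infty)$ has {\it order} $s$ if
$|g^{(k)}(x)|\le C_kx^{s-k}$ for all $k\in\bbZ_+$. If $g$ depends on a
parameter $N$, the $C_k$ must not depend on $N$. The operator
$n^aP(\theta)$ adds $a$ to the order and does not enlarge supports. Let
$g$ have order $s$, let $t\ge s^+$ and put $k=\lfloor t\rfloor$. Then, for
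$n\ge2b$ and $x\ge-b$,
\begin{equation}\label{Taylor}
\Big|g(n+x)-\sum_{l=0}^k\frac{g^{(l)}(n)}{l!}x^l\Big|
\le Cn^s\min\{(|x|/n)^{k+1},(|x|/n)^t\}.
\end{equation}
For $|x|\le n$ this is Lagrange's bound, and for $x>n$ each term on the
left is $O(n^s(x/n)^t)$.

When $\vc{B},\vc{G},\vc{H},\vc{W}$ are applied to functions, we discard
their terms with exponent below a fixed large negative number, keeping
all leading terms. They then become differential operators. For a vector
function $\vc{u}$ indexed by $\bbK$ and a scalar function $\rho$, both of
order $1+\max_ip_i^+$, define $\vc{f}=\Phi(\vc{u},\rho)$ by
\[
\vc{f}_{\bbK}=\vc{u},\qquad
\vc{f}_{\bbJ}=\vc{H}\vc{u}+\vc{G}(\rho\vc{e}),
\]
and put $\vc{f}(0)=\vc{0}$. Fix a large number $M$. If the truncation is
deep enough, then
\begin{equation}\label{lift}
\begin{aligned}
(\vc{Q}^\circ\vc{f})_{\bbJ}&=-\rho\vc{e}+O(n^{-M}),\\
(\vc{Q}^\circ\vc{f})_{\bbK}&=\vc{B}\vc{u}+\vc{W}(\rho\vc{e})+O(n^{-M}).
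\end{aligned}
\end{equation}
Indeed, all moments of $X_m^\circ$ are finite. By (A1) and (\ref{Taylor})
with $t$ large, $\vc{Q}^\circ\vc{f}$ agrees up to $O(n^{-M})$ with a
truncation of $\vc{A}$ applied to $\vc{f}$. For the untruncated series,
(\ref{lift}) is an exact identity by Lemma~\ref{lem-elim}(a), and
truncation changes it by operators of arbitrarily low degree.

Only finitely many exponents now occur. We fix $\eta>0$ so small that
each strict inequality between these exponents, the $p_i$ and the
integers, or between the sums of them used below, has a margin greater
than $2\eta$. In particular,
\begin{equation}\label{leading}
n^{-\kappa_k}B_{kl}=\varLambda_{kl}(\theta)+(\text{degree}<-2\eta),\qquad
\vc{H}=\vc{H}_0+(\text{degree}<-2\eta).
\end{equation}
Here $\vc{H}_0$ is a constant stochastic matrix whose $(j,l)$ entry is
positive exactly when $a_{jl}=0$. We also choose $\eta$ so that all the
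matrices $\Lam_{\bbU}(p-\eta)$ with $p\in\{0,p_1,\dots,p_d\}$ are
invertible. This excludes only finitely many values of $\eta$: in
$\det\Lam_{\bbU}(s)$, the product of the diagonal entries has larger
degree than every other term. We shall use
$P(\theta)\log n=P(0)\log n+P'(0)$.

It remains to compare $\vc{Q}$ with $\vc{Q}^\circ$. Put
$\Delta_mg(n)=\EE g(n+X_m)-\EE g(n+X_m^\circ)$. Then
\begin{equation}\label{difference}
(\vc{Q}\vc{f}-\vc{Q}^\circ\vc{f})_i(n)
=\sum_{m\text{ heavy},\ i_m=i}r_m(n)\Delta_mf_{j_m}(n),
\end{equation}
and the rates in this sum are bounded. For a heavy event, let
\[
\psi_m(N)=\EE[\,|X_m|^{q_m}\min(|X_m|,N)\,],\qquad N\ge1 .
\]

\begin{lem}\label{lem-error}
Let $m$ be heavy, and let $t\ge0$ satisfy $\EE|X_m|^t<\infty$.
\begin{itemize}
\item[{\rm (a)}] If $g$ has order $s\le t$, then $\Delta_mg(n)=o(n^{s-t})$.
\item[{\rm (b)}] If $g(x)=x^t$, then
$\Delta_mg(n)\ge-Cn^{t-\lfloor t\rfloor-1}$. If $g(x)=\log x$, then
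$\Delta_mg(n)\ge-C/n$, and $\Delta_mg(n)\to0$ provided that
$\EE\log(|X_m|+\rme)<\infty$.
\item[{\rm (c)}] If $g$ has order $s$, for any real $s$, and vanishes
outside $[N/2,2N]$, then $|\Delta_mg(n)|\le CN^{s-q_m-1}\psi_m(N)$ for
$n\in[N/2,2N]$ and large $N$.
\end{itemize}
\end{lem}

\begin{proof}
Since $\lfloor t\rfloor\le q_m$, the Taylor polynomial of degree
$\lfloor t\rfloor$ contributes nothing to $\Delta_mg$. Part (a) thus
follows from (\ref{Taylor}) and dominated convergence. For $g(x)=x^t$, the
derivative of order $\lfloor t\rfloor+1$ is nonnegative. Hence the Taylor
remainder is nonnegative for nonnegative jumps, and it is
$O(n^{t-\lfloor t\rfloor-1})$ for bounded jumps. Similarly, $\log(1+x/n)$
lies in $[0,\log(1+x)]$ for $x\ge0$ and is $O(1/n)$ for bounded $x$. This
proves (b). For (c), apply (\ref{Taylor}) with $t=q_m$ to $N^{-s}g$, which
has order $0$, and note that $\psi_m(N)\ge\psi_m(1)>0$.
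\end{proof}

Let $\bbK_0=\{k\in\bbK:p_k=0\}$ and $\bbK_-=\{k\in\bbK:p_k<0\}$. For
$k\in\bbK_0$, let $\alpha_k$ be the probability that the chain with
generator $\Lam(0)$, started at $k$, is absorbed in a closed class
contained in $\bbK_0$. Put $\alpha_k=0$ on $\bbK\setminus\bbK_0$. Both
$\bbK_-$ and $\bbK_0\cup\bbK_-$ are closed under $\Lam(0)$, so
$\Lam(0)\vc{\alpha}$ vanishes on $\bbK_0\cup\bbK_-$. For a vector $\vc{y}$
on $\bbK$, let $\widehat{\vc{y}}$ be its extension to $\bbD$ by
$\widehat{\vc{y}}_{\bbJ}=\vc{H}_0\vc{y}$. A vector on a subset of $\bbK$ is
extended to $\bbK$ by zero.

\subsection{Sufficient Condition}

\begin{lem}\label{lem-suff}
If {\rm (C1)} and {\rm (C2)} hold, there are nonnegative functions
$\vc{f}$ and $\vc{V}$ on $\bbF$ such that $\vc{f}\le C\vc{w}$,
$V_i(n)\to\infty$ for each $i$, and
\[
\vc{Q}\vc{f}(n)\le-\tfrac12\vc{e},\qquad
\vc{Q}^\circ\vc{V}(n)\le\vc{0}
\]
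for all $n$ above some level $n_1$.
\end{lem}

Sufficiency follows from this lemma and the standard drift criteria
\cite{MT93,Twee75}. Delete the heavy events from $\vc{Q}^\circ$. By (A2),
the remaining operator maps $\vc{V}$ to at most $C\vc{V}$ above level
$n_1$. Since $\vc{V}$ tends to infinity, the chain cannot explode while it
stays above $n_1$ and no heavy event occurs. Heavy events and jumps from
levels $n\le n_1$ occur at a bounded rate, so $\vc{Q}$ is
non-explosive. By (C2), $\vc{Q}\vc{f}$ is finite at every state. Foster's
criterion now shows that $\vc{Q}$ is ergodic and that the mean time to
reach the levels $n\le n_1$ is at most $2\vc{f}$. Hence also
$\vc{h}\le C\vc{w}$.

\begin{proof}[Proof of Lemma~\ref{lem-suff}]
Write $b_k(\vc{u})=n^{-\kappa_k}(\vc{B}\vc{u})_k$. We build $\vc{u}$ in
layers, using (\ref{ineq-p}) and (\ref{leading}).

Let $p>0$ be one of the values $p_k$, $k\in\bbK$, and let
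$\bbU=\{k\in\bbK:p_k=p\}$. The matrix $\Lam_{\bbU}(p)$ has nonnegative
off-diagonal entries, and by (C1) all its eigenvalues have negative real
part. Thus $\vc{y}=-\Lam_{\bbU}(p)^{-1}\vc{e}$ is positive. The function
$\vc{u}^{(p)}=n^p\vc{y}$ satisfies
\[
b_k(\vc{u}^{(p)})\sim-n^p\quad(k\in\bbU),\qquad
b_k(\vc{u}^{(p)})=O(n^{\min(p,p_k)})\quad(k\notin\bbU).
\]

Next, choose $\vc{z}$ on $\bbK_0$ so that
$\Lam'(0)\vc{\alpha}+\Lam(0)\vc{z}$ is negative on $\bbK_0$. On the closed
classes, this is possible by (\ref{Poisson}) and (C1). The other states of
$\bbK_0$ are transient for $\Lam(0)$, so their submatrix is invertible and
we can prescribe the value $-1$ there. Put
$\vc{u}^{(0)}=\vc{\alpha}\log n+\vc{z}$. Then $b_k(\vc{u}^{(0)})$ has a
negative limit on $\bbK_0$, is $o(n^{-\eta})$ on $\bbK_-$, and is
$O(\log n)$ elsewhere.

The last layer is $\vc{u}^{(-)}=-n^{-\eta}\Lam(-\eta)^{-1}\vc{e}$, for which
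$b_k(\vc{u}^{(-)})\sim-n^{-\eta}$ on all of $\bbK$.

Let $\vc{u}$ be a combination of the layers with large positive
coefficients, chosen successively from the highest layer to the
lowest. For any given $C_0$, we can arrange that
\begin{equation}\label{drift-u}
b_k(\vc{u})\le-C_0\,n^{\max(p_k,-\eta)},\qquad k\in\bbK,\ n\text{ large}.
\end{equation}
Put $\vc{f}=\Phi(\vc{u},1)$. We have
$(\vc{W}\vc{e})_k=O(n^{\kappa_k+\sigma_k})$ and
$0\le\kappa_k+\sigma_k\le\kappa_k+p_k$. For $C_0$ large, (\ref{lift}) and
(\ref{drift-u}) therefore give
$(\vc{Q}^\circ\vc{f})_i\le-1+o(1)$ for all $i$.

By (\ref{ineq-p}), $f_i$ has order $p_i$ if $p_i>0$. If $p_i\le0$, then
$f_i$ is $\widehat\alpha_i\log n$ plus a function of order $0$, and
$\widehat\alpha_i>0$ only if $w_i$ is the logarithm. Thus
$\vc{f}\le C\vc{w}$. Furthermore, (C2), (\ref{difference}) and
Lemma~\ref{lem-error}(a),(b) give
$\vc{Q}\vc{f}-\vc{Q}^\circ\vc{f}\to\vc{0}$. The entries of $\vc{G}$ and
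$\vc{H}$ are $\succeq0$, and the vectors $\vc{y}$ and $\vc{\alpha}$ are
nonnegative. Hence $\vc{f}$ is bounded below, and we make it nonnegative
by adding a constant.

To construct $\vc{V}$, choose $\vc{z}'$ on $\bbK_-$ so that
$\Lam'(0)\vc{e}+\Lam(0)\vc{z}'$ is nonpositive on $\bbK_-$. This is done as
for $\vc{z}$, using the third line of (C1). Then
$b_k(\vc{e}\log n+\vc{z}')$ is bounded for every $k$ and is at most
$o(n^{-\eta})$ on $\bbK_-$. If $C_0$ is large, these terms are absorbed by
(\ref{drift-u}). Hence $\vc{V}=\Phi(\vc{u}+\vc{e}\log n+\vc{z}',1)$ satisfies
$\vc{Q}^\circ\vc{V}\le\vc{0}$ at high levels, and $V_i=f_i+\log n+O(1)$.
Adding a constant completes the proof.
\end{proof}

\subsection{Necessary Condition}

We first bound from below the time spent near level $N$, without any
moment assumption. Let $\tau_N$ be the first time at which the level
leaves $[N/2,2N]$, and put
\[
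\Psi(N)=1+\sum_{m\text{ heavy}}N^{p_{j_m}-q_m-1}\psi_m(N).
\]

\begin{lem}\label{lem-local}
For all $i\in\bbD$ and large $N$, we have
$\EE_{(N,i)}\tau_N\ge cN^{p_i}/\Psi(N)$.
\end{lem}

\begin{proof}
Let the path $k_0=i,k_1,\dots,k_r$ attain (\ref{defn-p}). Define
$s_r=\sigma_{k_r}$ and $s_\nu=a_{k_\nu k_{\nu+1}}+s_{\nu+1}$ for $\nu<r$.
Then $s_0=p_i$ and $s_\nu\le p_{k_\nu}$. Fix
$0<\delta_0<\dots<\delta_{r+1}<1/2$, and let
\[
\varphi_\nu(x)=\exp\Big\{-\frac1{\delta_\nu^2-(x-1)^2}\Big\}
\quad\text{for }|x-1|<\delta_\nu,
\]
with $\varphi_\nu(x)=0$ otherwise. For a truncated series $S\succ0$, every
$R>0$ and large $N$, we claim that
\begin{equation}\label{bump}
S[\varphi_\nu(n/N)]\ge cN^{\deg S}\varphi_\nu(n/N)-O(N^{-R})
\end{equation}
uniformly in $n$. Each derivative of $\varphi_\nu$ is
$O(\varphi_\nu^{1-\varepsilon})$ for every $\varepsilon\in(0,1)$. The
non-leading terms of $S$ thus contribute
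$O(N^{\deg S-\gamma}\varphi_\nu^{1-\varepsilon})$, where $\gamma>0$ depends
only on $S$. Where $\varphi_\nu^\varepsilon\ge N^{-\gamma/2}$, this is
absorbed by the leading term. Elsewhere it is $O(N^{-R})$ if
$\varepsilon$ is small. This proves (\ref{bump}).

Let $\vc{f}=\Phi(\vc{u},\rho)$, where
\[
u_{k_\nu}(n)=c_\nu N^{s_\nu}\varphi_\nu(n/N)\quad(k_\nu\in\bbK),\qquad
\rho(n)=c_{r+1}\varphi_{r+1}(n/N),
\]
the other components of $\vc{u}$ are zero, and the $c_\nu$ are positive
constants. Each $f_j$ vanishes outside $[N/2,2N]$ and has order $p_j$ by
(\ref{ineq-p}). Moreover, $f_i(N)\ge cN^{p_i}$. This is clear for
$i\in\bbK$, and for $i\in\bbJ$ it follows from (\ref{bump}) applied to the
entries of $\vc{H}$ and $\vc{G}$.

We now choose the $c_\nu$ so that $\vc{Q}^\circ\vc{f}\ge-C\vc{e}$ on
$[N/2,2N]$. By (\ref{lift}) and (\ref{bump}), the only terms that may
violate this bound are $B_{kk}u_k$ with $k=k_\nu\in\bbK$. Such a term is at
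least $-Cc_\nu N^{\kappa_k+s_\nu}$. It vanishes off the support of
$\varphi_\nu(\cdot/N)$, and on that support $\varphi_{\nu+1}(\cdot/N)$ is
bounded away from zero.

If $\nu<r$, the same row contains $B_{kk_{\nu+1}}u_{k_{\nu+1}}$, which is at
least
\[
c\,c_{\nu+1}N^{\kappa_k+s_\nu}\varphi_{\nu+1}(n/N)-O(1).
\]
If $\nu=r$ and $\kappa_k+\sigma_k>0$, then $(\vc{W}(\rho\vc{e}))_k$ has this
lower bound, by the definition of $\sigma_k$. If $\nu=r$ and
$\kappa_k+\sigma_k=0$, then $B_{kk}u_k$ is bounded. It is therefore enough
to take each ratio $c_{\nu+1}/c_\nu$ large.

By (\ref{difference}) and Lemma~\ref{lem-error}(c), we get
$\vc{Q}\vc{f}\ge-C\Psi(N)\vc{e}$ on $[N/2,2N]$. Dynkin's formula on this
finite set gives $0\ge f_i(N)-C\Psi(N)\EE_{(N,i)}\tau_N$.
\end{proof}

For the rest of this subsection, suppose that $\vc{Q}$ is ergodic. Mean
hitting and return times are then finite. Conditioning on the first jump
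gives
\begin{equation}\label{h-integrable}
\sum_{(\ell,j)\ne(n,i)}q(n,i;\ell,j)h_j(\ell)<\infty,\qquad(n,i)\in\bbF .
\end{equation}
The next lemma removes the factor $\Psi$ from Lemma~\ref{lem-local}.

\begin{lem}\label{lem-moment}
The function $\Psi$ is bounded, and $\EE|X_m|^{p_{j_m}^+}<\infty$ for every
event $m$.
\end{lem}

\begin{proof}
Only heavy events need to be considered. Since $\psi_m(x)$ is
nondecreasing and $\psi_m(x)/x$ is nonincreasing, we have
$\Psi(x+n_0)\le C\Psi(x)$ for $x\ge1$. Also,
$h_j(N)\ge\EE_{(N,j)}\tau_N$. Lemma~\ref{lem-local} and
(\ref{h-integrable}) at level $n_0$ thus show that the measures
\[
\omega_m(\rmd x)=\frac{x^{p_{j_m}}}{\Psi(x)}\,\PP(|X_m|\in\rmd x),
\qquad x\ge1,
\]
are finite. Put
\[
\zeta=\max\{0,\max_m(p_{j_m}-q_m-1)\},\qquad
\gamma_m=p_{j_m}-q_m-\zeta\le1 ,
\]
and $F(N)=N^{-\zeta}\Psi(N)$. Then $F(N)=N^{-\zeta}+\sum_mF_m(N)$, where
$F_m(N)=N^{\gamma_m-1}\psi_m(N)=O(N^{\gamma_m})$. By the definition of
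$\omega_m$,
\begin{equation}\label{self}
F_m(N)=\int\Big(\frac Nx\Big)^{\gamma_m}\min\Big(\frac xN,1\Big)
F(x)\,\omega_m(\rmd x).
\end{equation}

We show that $F$ is bounded. Suppose that $F(N)=O(N^\gamma)$ for some
$\gamma>0$; this is true for $\gamma=1$. Let $\gamma'$ be the largest
element of $\{0\}\cup\{\gamma_m:\gamma_m<\gamma\}$, and set
\[
K(N,x)=\min\{1,(N/x)^\gamma\},\qquad
\overline F(N)=\sup_{x\ge1}K(N,x)F(x)<\infty .
\]
If $\gamma\le\gamma_m\le1$, the kernel in (\ref{self}) is at most
$K(N,x)$. Choose $R$ with $\sum_m\omega_m((R,\infty))\le1/2$, and split these
integrals at $R$. The other $F_m$ are $O(N^{\gamma'})$. We obtain
\[
F(x)\le Cx^{\gamma'}+\tfrac12\overline F(x),\qquad x\ge1 .
\]
Multiply this by $K(N,x)$ and take the supremum over $x$. Since
$K(N,x)x^{\gamma'}\le N^{\gamma'}$ and $K(N,x)K(x,y)\le K(N,y)$, the result
is $\overline F(N)\le CN^{\gamma'}+\frac12\overline F(N)$. Hence
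$F(N)=O(N^{\gamma'})$. After finitely many repetitions, the exponent is
$0$.

Thus $\Psi(N)=O(N^\zeta)$, and the finiteness of $\omega_m$ yields
$\EE[|X_m|^{p_{j_m}-\zeta};|X_m|\ge1]<\infty$. If $\zeta>0$, then
$p_{j_m}-\zeta=q_m+1$ for some $m$, contrary to the definition of $q_m$.
Therefore $\zeta=0$, and both assertions follow.
\end{proof}

With these moments available, we can construct subharmonic functions.

\begin{lem}\label{lem-sub}
Let $p\ge0$, and let $\bbU$ be a nonempty subset of
$\{k\in\bbK:p_k^+=p\}$. Let $\vc{y}\ge\vc{0}$ and $\vc{z}$ be vectors on
$\bbU$, and suppose that either
\begin{itemize}
\item[{\rm (i)}] $p>0$, $\vc{u}^0=n^p\vc{y}$ and
$\Lam_{\bbU}(p)\vc{y}\ge\vc{0}$; or
\item[{\rm (ii)}] $p=0$, $\vc{u}^0=\vc{y}\log n+\vc{z}$,
$\Lam_{\bbU}(0)\vc{y}=\vc{0}$ and
$\Lam_{\bbU}'(0)\vc{y}+\Lam_{\bbU}(0)\vc{z}\ge\vc{0}$.
\end{itemize}
Put $\vc{v}=\Lam_{\bbU}(p-\eta)^{-1}\vc{e}$ and
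$\vc{f}=\Phi(\vc{u}^0+n^{p-\eta}\vc{v},-\varepsilon n^{-\eta})$. If
$\varepsilon>0$ is small, then $\vc{Q}\vc{f}^+(n)\ge\vc{0}$ for large $n$,
the value $+\infty$ being allowed.
\end{lem}

\begin{proof}
By (\ref{lift}), $(\vc{Q}^\circ\vc{f})_j\sim\varepsilon n^{-\eta}$ for
$j\in\bbJ$. For $k\in\bbU$, we have $\sigma_k\le p$ and
$\kappa_k+\sigma_k\ge0$. Hence (\ref{lift}) and (\ref{leading}) give
\[
(\vc{Q}^\circ\vc{f})_k\ge(1-o(1))n^{\kappa_k+p-\eta}
-C\varepsilon n^{\kappa_k+\sigma_k-\eta}\ge\tfrac12n^{-\eta}
\]
for small $\varepsilon$ and large $n$. By (\ref{ineq-p}) and the positivity
of $\vc{H}$, every component of $\vc{f}$ has the form
\begin{equation}\label{form}
f_j(n)=(\text{a function of order }p_j^+-\eta)+
\begin{cases}
c_jn^{p_j^+}&\text{in case (i)},\\
\widehat y_j\log n+\widehat z_j&\text{in case (ii)},
\end{cases}
\end{equation}
with $c_j\ge0$ and $\widehat y_j\ge0$. By Lemma~\ref{lem-moment}, we may
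apply Lemma~\ref{lem-error}(a),(b) with $t=p_{j_m}^+$. This gives
$\Delta_mf_{j_m}(n)\ge-o(n^{-\eta})$. Thus $\vc{Q}\vc{f}$ is nonnegative at
high levels in the phases of $\bbU\cup\bbJ$. In the other phases,
$\vc{f}$ vanishes. Finally, $\vc{Q}\vc{f}^+\ge\vc{Q}\vc{f}$ at a state where
$\vc{f}$ is positive, and $\vc{Q}\vc{f}^+$ is nonnegative at every other
state.
\end{proof}

\begin{lem}\label{lem-C2}
We have $h_i(n)\ge cw_i(n)$ for all $n\ge1$ and $i\in\bbD$. Consequently,
{\rm (C2)} holds.
\end{lem}

\begin{proof}
It suffices to consider large $n$. On its way to level $0$, the chain
visits one of the finitely many states with level in $(n_0,n_0+b]$. Hence
$h_i(n)\ge c$. By Lemmas~\ref{lem-local} and \ref{lem-moment},
\begin{equation}\label{local-final}
h_j(N)\ge\EE_{(N,j)}\tau_N\ge cN^{p_j},\qquad j\in\bbD .
\end{equation}
This settles all cases except $w_i(n)=\log(n+\rme)$.

In that case, $p_i=0$ and $\widehat\alpha_i>0$. Apply
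Lemma~\ref{lem-sub}(ii) with $\bbU=\bbK_0$, $\vc{y}=\vc{0}$ and
$\vc{z}=\vc{\alpha}$. The term $\vc{G}(-\varepsilon n^{-\eta}\vc{e})$ is
eventually negative, and its $j$th component tends to zero if $p_j\le0$.
Therefore $\vc{f}^+$ is bounded,
$\limsup_nf_j^+(n)\le\widehat\alpha_j\le1$ for all $j$, and
$f_i^+(n)\to\widehat\alpha_i$. Note that $\widehat\alpha_j>0$ implies
$p_j\ge0$.

Start the chain from $(n,i)$, and let $T_\nu$ be the first time at which
the level is at most $4^\nu$. If $\nu$ is at least a large constant
$\nu_0$ and $4^\nu<n$, then $L(T_\nu)\in(4^\nu-b,4^\nu]$. Optional stopping
of the bounded submartingale $f^+_{J(t)}(L(t))$ at $T_\nu$ gives
\[
\PP(p_{J(T_\nu)}\ge0)\ge\widehat\alpha_i/2 .
\]
Between $T_\nu$ and $T_{\nu-1}$, the level must leave
$[L(T_\nu)/2,2L(T_\nu)]$. Hence (\ref{local-final}) and the strong Markov
property give $\EE[T_{\nu-1}-T_\nu]\ge c$. Summing over $\nu$, we obtain
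$h_i(n)\ge c\log n$. Condition (C2) now follows from
(\ref{h-integrable}).
\end{proof}

\begin{lem}\label{lem-C1}
Condition {\rm (C1)} holds.
\end{lem}

\begin{proof}
We use a maximum principle. Let $n_1\ge n_0$, and suppose that
$\vc{0}\le\vc{g}\le C\vc{w}$ and $\vc{Q}\vc{g}\ge\vc{0}$ above level
$n_1$. Then
\begin{equation}\label{max}
g_i(n)\le\max\{g_j(\ell):n_1-b<\ell\le n_1,\ j\in\bbD\},\qquad n>n_1 .
\end{equation}
To see this, let $\{Y_k\}$ be the jump chain started at $(n,i)$, and let
$T$ be its first entrance time to the levels $\ell\le n_1$. Then
$g(Y_{k\wedge T})$ is a submartingale. By Lemma~\ref{lem-C2},
$\EE[g(Y_k);k<T]\le C\,\EE[h(Y_k);k<T]$. The last expectation is at most
the mean time spent after the $k$th jump and before the first visit to
$(0,1)$. It tends to zero because $h_i(n)<\infty$, and (\ref{max})
follows.

Suppose now that a class $\cC$ violates (C1). We apply
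Lemma~\ref{lem-sub} with $\bbU=\cC$, and (\ref{max}) with
$\vc{g}=\vc{f}^+$ and $n_1$ large.

If $p_{\cC}>0$ and $\chi_{\cC}(p_{\cC})\ge0$, use case (i), with $\vc{y}$ a
positive Perron--Frobenius eigenvector of $\Lam_{\cC}(p_{\cC})$. If $\cC$ is
closed, $p_{\cC}=0$ and $\chi_{\cC}'(0)\ge0$, use case (ii), with
$\vc{y}=\vc{e}$ and $\vc{z}$ from (\ref{Poisson}); here $\widehat y_j>0$ only
if $j$ leads to $\cC$. In both cases, (\ref{form}) shows that
$\vc{f}^+\le C\vc{w}$. However, $f_k(n)\to\infty$ for $k\in\cC$, which
contradicts (\ref{max}).

It remains to treat a closed class with $p_{\cC}<0$ and
$\chi_{\cC}'(0)>0$. Use case (ii) with $\vc{y}=\vc{0}$ and $\vc{z}=\vc{e}$,
taking $\eta$ so small that $\chi_{\cC}(-\eta)<0$. Then $\vc{v}$ is negative
on $\cC$. Thus $1-f_k=|v_k|n^{-\eta}$ on $\cC$, and $1-f_k=1$ on
$\bbK\setminus\cC$. The identity $\vc{H}\vc{e}=\vc{e}$ survives truncation, so
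\[
\vc{e}-\vc{f}_{\bbJ}=\vc{H}(\vc{e}-\vc{f}_{\bbK})
+\varepsilon\vc{G}(n^{-\eta}\vc{e}),
\]
which is positive for large $n$. Hence $f_j^+(n)<1$ for all $j$ and all
large $n$, while $f_k(n)\to1$ on $\cC$. This again contradicts
(\ref{max}).
\end{proof}

Lemmas~\ref{lem-C2} and \ref{lem-C1} complete the proof of
Theorem~\ref{thm-main}.

\section{Extension to stationary moments}\label{sec-moments}

Assumption~\ref{assumpt} allows real exponents and decaying batch rates,
so it is preserved when the chain is slowed down by a power of the
level. This leads to the following result.

\begin{thm}\label{thm-moments}
Let Assumption~\ref{assumpt} hold, and let $s>0$. Then $\vc{Q}$ is ergodic
with a stationary distribution satisfying $\sum_{n,i}n^s\pi(n,i)<\infty$
if and only if {\rm (C1)} and {\rm (C2)} hold when every $p_i$ is replaced
by $p_i+s$, both in {\rm (C1)} and in {\rm (\ref{defn-w})}.
\end{thm}

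\begin{rem}
For the M${}^X$/M/1 queue with load less than one, $p_1=1$. The $s$th
stationary moment is then finite if and only if the $(s+1)$st batch
moment is finite, a relation of the type found by Kiefer and
Wolfowitz~\cite{KW56}. Theorem~\ref{thm-moments} identifies $p_{j_m}$ as the
general shift in the order of the moment.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm-moments}]
Let $\vc{Q}^{(s)}$ be obtained by dividing the rows of level $n$ by
$(n+1)^s$. It satisfies Assumption~\ref{assumpt} and has the same jump
chain as $\vc{Q}$. If this jump chain is recurrent, both generators are
non-explosive, and their essentially unique invariant measures differ by
the factor $(n+1)^s$. Hence $\vc{Q}^{(s)}$ is ergodic if and only if
$\vc{Q}$ is ergodic with a finite $s$th stationary moment.

For $\vc{Q}^{(s)}$, the matrix (\ref{defn-A}) is $(n+1)^{-s}\vc{A}$. The
same phases can be eliminated, and $\vc{B},\vc{G},\vc{H},\vc{W}$ become
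\[
(n+1)^{-s}\vc{B},\qquad\vc{G}\,(n+1)^s,\qquad\vc{H},\qquad
(n+1)^{-s}\vc{W}\,(n+1)^s .
\]
Thus $\Lam$ and the $a_{il}$ are unchanged, while each $\sigma_i$, and hence
each $p_i$, increases by $s$. Now apply Theorem~\ref{thm-main} to
$\vc{Q}^{(s)}$.
\end{proof}

\begin{exa}
Let customers arrive by a BMAP $\{\vc{D}(k);k\in\bbZ_+\}$ with irreducible
background generator $\vc{D}$, and let the total service rate be
$\mu n^\beta$ with $\beta>0$. Then
\[
\vc{A}=\vc{D}+\mu n^\beta(-n^{-1}\theta+\cdots)\vc{I}
+(\text{degree}\le-1).
\]
If $\beta<1$, all phases but one are eliminated, and the leading term of
$\vc{B}$ is a positive multiple of $-n^{\beta-1}\theta$. If $\beta=1$, then
$\Lam(\theta)=\vc{D}-\mu\theta\vc{I}$. If $\beta>1$, then
$\Lam(\theta)=-\mu\theta\vc{I}$. In each case $p_i=1-\beta$, all classes are
closed, and $\chi_{\cC}$ is linear with negative slope.

Let $s\ge0$ and $t=s+1-\beta$. For $t<0$, the queue is always stable with a
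finite $s$th moment. For $t\ge0$, this holds if and only if
\[
\sum_{k\ge1}k^t\vc{D}(k)\vc{e}<\infty\quad(t>0),\qquad
\sum_{k\ge1}\log(k+\rme)\vc{D}(k)\vc{e}<\infty\quad(t=0).
\]
The case $\beta=1$, $s=0$ is \cite[Theorem~3.1]{YPM16}.
\end{exa}

\begin{exa}
Consider an M${}^X$/M/$\infty$ queue with batch rate $\lambda$, batch
moments $x_k=\EE X^k$ and service rate $\mu$ per customer. With $n$
customers present, the system breaks down at rate $\xi\max(n-\ell,1)$. It
is repaired at rate $\nu$. During a repair, service stops and arrivals
continue.

The working phase is eliminated. Put $g=\mu/\xi$ and
$\partial=n^{-1}\theta$. Up to terms of degree at most $-3$,
(\ref{elimination}) gives
\[
B=(\lambda x_1-\nu g)\partial
+\nu\Big(\frac{\lambda x_1}\xi-g\ell\Big)n^{-1}\partial
+\frac{\lambda x_2+\nu g+2\nu g^2}2\,\partial^2 ,
\]
where an infinite moment is replaced by that of $X^\circ$. Thus $p_i=1$ if
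$\lambda x_1\ne\nu g$, and $p_i=2$ otherwise. By Theorem~\ref{thm-main}, the
queue is stable if and only if either $\lambda\xi x_1<\mu\nu$, or
\[
\lambda\xi x_1=\mu\nu,\qquad x_2<\infty,\qquad
2\ell>1+\frac{x_2}{x_1}+\frac{2(\mu+\nu)}\xi .
\]
For any $\xi>0$, the logarithmic moment is therefore replaced by the first
moment, and at the critical load by the second.
\end{exa}

\section{Conclusions}\label{sec-conclusions}

For level-dependent chains satisfying Assumption~\ref{assumpt}, we have
obtained necessary and sufficient conditions for stability and for the
finiteness of each positive stationary moment. A batch-size distribution
affects stability only through its finite integer moments and the
integrability of a constant, a logarithm or a power.

We have not separated null recurrence from transience, and the results do
not cover unbounded downward jumps or several unbounded queues.
Heavy-tailed jumps at unbounded rates need a different criterion, as the
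branching example in Section~\ref{sec-stability} shows.

\appendix

\section{Proof of the elimination lemma}\label{appendix}

We prove Lemma~\ref{lem-elim}(a) by induction on the number of eliminated
phases. Suppose that $\bbJ$ has been eliminated and that $j$ is next, so
that $S=-B_{jj}\succ0$. The block inversion formula, which is valid over
any ring, shows that the inverse of $-\vc{A}$ restricted to
$\bbJ\cup\{j\}$ is
\[
\begin{pmatrix}
\vc{G}+\vc{G}\vc{A}_{\bbJ j}S^{-1}\vc{A}_{j\bbJ}\vc{G}&
\vc{G}\vc{A}_{\bbJ j}S^{-1}\\
S^{-1}\vc{A}_{j\bbJ}\vc{G}&S^{-1}
\end{pmatrix}.
\]
Its entries are $\succeq0$, and its diagonal entries are $\succ0$.
Substitution shows that (\ref{elimination}) preserves the formula
$\vc{B}=\vc{A}_{\bbK\bbK}+\vc{A}_{\bbK\bbJ}\vc{G}\vc{A}_{\bbJ\bbK}$. The other
sign assertions follow. From $\vc{A}\vc{e}=\vc{0}$ we get
$\vc{H}\vc{e}=\vc{e}$ and $\vc{B}\vc{e}=\vc{0}$. If only one phase $k$ remains,
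then $B_{kk}$ annihilates constants, so $k$ cannot be eliminated.

For (b), we use the identity
\begin{equation}\label{rowsum}
-B_{kk}[1]=\sum_{l\ne k}B_{kl}[1],
\end{equation}
in which the leading terms on the right cannot cancel. If $B_{kk}\ne0$, it
follows that $\deg B_{kl}\le\deg B_{kk}$ and that the leading polynomial of
$B_{kk}$ is nonpositive at $0$. Were this polynomial constant, we would
have $-B_{kk}\succ0$, and the elimination would not have stopped.

It remains to exclude $B_{kk}=0$. In that case, (\ref{rowsum}) shows that
the whole $k$th row of $\vc{B}$ vanishes. Let
$\mathcal R=\{k\}\cup\{j\in\bbJ:W_{kj}\ne0\}$. For $l\notin\mathcal R$, we have
\[
A_{kl}+\sum_{j\in\mathcal R\cap\bbJ}W_{kj}A_{jl}=0 .
\]
This follows from $\vc{A}_{\bbK\bbJ}+\vc{W}\vc{A}_{\bbJ\bbJ}=\vc{O}$ if
$l\in\bbJ$, and from $B_{kl}=0$ if $l\in\bbK$. All the terms are
$\succeq0$, so they all vanish. Hence no event leads out of $\mathcal R$.

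We now work with untruncated formal series in $n$, on which the shift
$n\mapsto n+x$ acts as a ring automorphism. Every vector $\vc{g}$ of such
series satisfies
\begin{equation}\label{Schur}
(\vc{A}\vc{g})_{\bbK}+\vc{W}(\vc{A}\vc{g})_{\bbJ}=\vc{B}\vc{g}_{\bbK}.
\end{equation}
Let $\vc{f}_{\bbK}=n\vc{e}$ and $\vc{f}_{\bbJ}=\vc{H}\vc{f}_{\bbK}$. Then
$\vc{A}\vc{f}$ vanishes on $\mathcal R$. Put $g_i=f_i^2$. For
$i\in\mathcal R$, expanding the square gives
\[
(\vc{A}\vc{g})_i=\sum_{m:\,i_m=i}r_m\,
\EE\big[\{f_{j_m}(n+X_m^\circ)-f_i(n)\}^2\big],
\]
where the expectation is taken coefficientwise. Each expectation has a
positive leading coefficient, unless the series in braces vanishes almost
surely. The $k$th component of the right side of (\ref{Schur}) is zero, and
$W_{kj}\succ0$ for $j\in\mathcal R\cap\bbJ$. Consequently,
\[
f_{j_m}(n+X_m^\circ)=f_{i_m}(n)\quad\text{almost surely whenever }
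i_m\in\mathcal R .
\]
Starting from $f_k=n$ and following the events, we find that $f_j=n-c_j$
for a constant $c_j$ in every phase $j$ reachable from $k$. Moreover,
$X_m^\circ=c_{j_m}-c_{i_m}$ for every event starting in such a phase. These
events are not heavy, because $X_m^\circ$ was chosen non-constant for heavy
events. Hence $X_m=X_m^\circ$ for all of them. The chain started at $(n,k)$
with $n$ large therefore keeps $L(t)-c_{J(t)}$ constant. This contradicts
the irreducibility of $\vc{Q}$. \qed

\end{document}
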